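# One Substitution Suffices: A Short Analysis of Templated Hash Functions for Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based inference estimates the size of a set from the part of it that falls in a random cell. Achim, Sabharwal & Ermon (2016) build such cells from an arbitrary Boolean function, and their main theorem bounds the average universality of the resulting hash family in terms of that function's noise sensitivity. We derive their bound from one change of variables and the fact that any $q-1$ entries of a list sum to at most its $q-1$ largest entries. The theorem is false exactly as printed, so we correct it in three places and show that each correction is forced. The bound used for model counting keeps its exact form.

## 1 Introduction

Many algorithms for model counting and discrete integration add random constraints to a problem and examine the solutions that survive (Gomes et al., 2006; Chakraborty et al., 2013; Ermon et al., 2013). Their accuracy depends on how often two solutions survive together. Ermon et al. (2014) observed that it is enough to control this probability on average over pairs, and did so for sparse parity constraints. Later work refined the analysis of parity constraints (Zhao et al., 2016; Achlioptas & Theodoropoulos, 2017; Meel & Akshay, 2020).

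Achim et al. (2016, Theorem 1) extended the bound to constraints obtained by randomly permuting and negating the inputs of any Boolean *template*. Theirs is the only derivation for general templates that we know, and in their main text it has three stages. (We have not seen their appendix.) They first prove that noise sensitivity is invariant under signed permutations. They then identify it with a clash probability by counting the signed permutations that carry one pair of points to another. For the last stage they rely on Ermon et al. (2014), whose method groups a set by distance from one of its points and maximizes over the possible distance profiles. Achlioptas & Theodoropoulos (2017, Section 8) write out a version of that stage under a monotonicity assumption.

In this paper we dispense with the invariance statement, the count, and the distance profiles. After one substitution, drawing a hash function is the very experiment that defines noise sensitivity. Once pairs are indexed by their difference rather than their distance, the bound can be read off a sorted list.

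The plan of fixing one point and giving it the worst possible companions is due to Ermon et al. (2014), and the construction and the bound are due to Achim et al. (2016). Shuffling coordinates to randomize a difference vector is a standard device; see Dodis et al. (2008), who credit earlier uses. O'Donnell et al. (2009) also relate clash probabilities to noise stability.

No proof can establish the printed statement literally. It sorts the distances in the wrong direction, it omits a balance condition needed for uniformity, and its bound for two *different* cells lacks an additive term. Section 3 proves the corrected theorem for all parameter values, and Section 3.2 gives the counterexamples.

## 2 Preliminaries

### 2.1 Average Universal Hashing

Let $n,m\ge1$ and $2\le q\le 2^n$; for $q\le1$ there are no pairs to consider. Given a random function $h:\{0,1\}^n\to\{0,1\}^m$ and a set $Q\subseteq\{0,1\}^n$ of size $q$, write

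$$X_y=|Q\cap h^{-1}(y)|,\qquad J(y,y')=\sum_{\substack{x,x'\in Q\\ x\ne x'}}\Pr[h(x)=y,\ h(x')=y'].$$

**Definition 1 (Average Universality).** *The distribution of $h$ is $(\epsilon,q)$-AU if $h(x)$ is uniform for every $x$, and*

$$J(y,y')\le q(q-1)\epsilon/2^m$$

*for all $Q$ of size $q$ and all $y,y'$. It is diagonally $(\epsilon,q)$-AU if the same holds with the inequality required only for $y=y'$.*

The first notion is the one used by Achim et al. (2016). The second is the part that controls the variance of a cell. Indeed, when each $h(x)$ is uniform, expanding the square gives

$$\mathbf E[X_y^2]=q/2^m+J(y,y).\tag{1}$$

### 2.2 Noise Sensitivity of Boolean Functions

We write $\oplus$ for addition modulo 2 and $|z|$ for Hamming weight. A function $f:\{0,1\}^n\to\{0,1\}$ is *balanced* if $f(u)$ is a fair bit for uniform $u$.

**Definition 2 (Fixed-Distance Noise Sensitivity).** *Let $u$ be uniform in $\{0,1\}^n$, and let $v$ be an independent uniform vector of weight $w$. Then*

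$$\mathrm{NS}'_w(f)=\Pr[f(u)\ne f(u\oplus v)].$$

## 3 Hashing with Arbitrary Templates

A signed permutation of the variables consists of a permutation $\pi$ of the coordinates and a vector $b$ marking the negated ones. The construction of Achim et al. (2016) therefore reads as follows.

**Definition 3 (Templated Hash Family).** *A draw from $\mathcal H_f$ is the function $g(x)=f(\pi x\oplus b)$, where $\pi$ and $b\in\{0,1\}^n$ are uniform and independent. A draw from $\mathcal H_f^m$ is a tuple $h=(g_1,\dots,g_m)$ of independent draws from $\mathcal H_f$.*

To state their bound, let $\tau$ be a permutation of $\{1,\dots,n\}$ along which $1-\mathrm{NS}'_{\tau(j)}(f)$ is non-increasing. Let $w^*\in\{0,\dots,n\}$ be the largest $w$ with $\sum_{j\le w}\binom n{\tau(j)}\le q-1$, and set

$$\epsilon=\frac1{q-1}\left(\sum_{j=1}^{w^*}\binom n{\tau(j)}\bigl(1-\mathrm{NS}'_{\tau(j)}(f)\bigr)^m+\Bigl(q-1-\sum_{j=1}^{w^*}\binom n{\tau(j)}\Bigr)\bigl(1-\mathrm{NS}'_{\tau(w^*+1)}(f)\bigr)^m\right).$$

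When $w^*=n$, the last term has coefficient zero and is omitted.

**Theorem 1.** *Let $f:\{0,1\}^n\to\{0,1\}$ be any Boolean function and let $h\sim\mathcal H_f^m$.*

*(a) Every set $Q$ of size $q$ satisfies $\sum_{x\ne x'\in Q}\Pr[h(x)=h(x')]\le q(q-1)\epsilon$.*

*(b) If $f$ is balanced, then $\mathcal H_f^m$ is diagonally $(\epsilon,q)$-AU.*

*(c) If $f$ is balanced, then $\mathcal H_f^m$ is $\bigl(\epsilon+\frac1{q-1},\,q\bigr)$-AU.*

*Proof.* (a) Fix $x$ and $z$, draw $g\sim\mathcal H_f$, and substitute $u=\pi x\oplus b$:

$$\bigl(g(x),\,g(x\oplus z)\bigr)=\bigl(f(u),\,f(u\oplus\pi z)\bigr).\tag{2}$$

For each value of $\pi$ the vector $u$ is uniform, so $u$ is independent of $\pi z$. The vector $\pi z$ is uniform of weight $|z|$, because permuting its coordinates does not change its distribution. The right side of (2) is thus the experiment of Definition 2, and $m$ independent draws give

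$$\Pr[h(x)=h(x\oplus z)]=\bigl(1-\mathrm{NS}'_{|z|}(f)\bigr)^m=:c(z).$$

There are $\binom nw$ vectors of weight $w$, so by its definition $(q-1)\epsilon$ is the sum of the $q-1$ largest entries of the list $(c(z))_{z\ne0}$. For each $x\in Q$, the $q-1$ differences $x\oplus x'$ with $x'\in Q\setminus\{x\}$ are distinct and nonzero. Their entries therefore sum to at most $(q-1)\epsilon$. Now sum over $x$.

(b) Both bits in (2) are fair, so $h(x)$ is uniform. Any two fair bits satisfy $\Pr[00]=\frac12-\Pr[01]=\Pr[11]$. Multiplying over the $m$ draws gives $\Pr[h(x)=h(x')=y]=2^{-m}\Pr[h(x)=h(x')]$, and (a) applies.

(c) By (1) and (b),

$$J(y,y')\le\mathbf E[X_yX_{y'}]\le\tfrac12\,\mathbf E[X_y^2+X_{y'}^2]\le\frac{q+q(q-1)\epsilon}{2^m}.\qquad\square$$

This completes the proof of the main result. The remaining sections show that it covers the intended applications and that the corrections are necessary.

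### 3.1 Randomized and Variable-Length Templates

The template may itself be random, drawn afresh for each $g_i$ and independently of $\pi$ and $b$. In that case the probabilities defining $\mathrm{NS}'_w(f)$ and balance are also taken over $f$.

**Proposition 1.** *Theorem 1 holds for random templates. If the template is balanced and $\mathrm{NS}'_w(f)\le1/2$ for all $w$, then $\mathcal H_f^m$ is $(\epsilon,q)$-AU, with no additive term.*

*Proof.* Since $f$ is independent of $(u,\pi z)$, the proof of Theorem 1 applies word for word. For a balanced template, put $s=\mathrm{NS}'_{|z|}(f)$. The bits in (2) are fair, so the outcomes $00$ and $11$ each have probability $(1-s)/2$, while $01$ and $10$ each have probability $s/2$. If $s\le1/2$ at every distance, multiplying over the draws and summing over pairs gives $J(y,y')\le J(y,y)$. Now apply (b). $\square$

**Unbalanced templates.** Adding a fair random bit to the output of any $f$ makes it balanced and changes no $\mathrm{NS}'_w(f)$. Parts (b) and (c) then hold for *every* Boolean function, with the same $\epsilon$. For an algorithm, this amounts to choosing the target cell uniformly at random.

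**Variable-length families.** The families in Section 3.1 of Achim et al. (2016) use a template $f_k$ on $k$ variables, with $k$ binomially distributed. Regarded as a function of all $n$ variables, this is a random template.

**Sparse parity constraints.** Take $f(x)=\beta\oplus\bigoplus_i a_ix_i$, where all coefficients are independent, $\beta$ is fair, and $\Pr[a_i=1]=\rho\le1/2$. A draw from $\mathcal H_f$ has the same distribution as $f$. Moreover, $\mathrm{NS}'_w(f)=\frac12-\frac12(1-2\rho)^w$ is at most $1/2$ and is non-decreasing in $w$. Proposition 1 with $\tau$ the identity thus recovers the bound of Ermon et al. (2014, Theorem 3), for all pairs of cells.

### 3.2 Necessity of the Corrections

The printed theorem takes $\mathrm{NS}'_{\tau(j)}(f)$, rather than $1-\mathrm{NS}'_{\tau(j)}(f)$, to be non-increasing. It then asserts that $\mathcal H_f^m$ is $(\epsilon,q)$-AU for every $f$. The ordering is evidently a slip, since the sparse parity bound that the theorem is meant to generalize uses ours. The other two problems arise under either ordering. All templates in this subsection are deterministic.

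**Proposition 2.**

1. *With the printed ordering, (a) and (b) fail for a balanced template.*
2. *If $f$ is not balanced, then $h(x)$ is not uniform.*
3. *For $m=1$, $q=2^n$ and every balanced $f$, the bound in (c) is attained. Hence $\mathcal H_f$ is not $(\epsilon,2^n)$-AU, whichever $\tau$ is used.*
4. *For every even $q$, the term $1/(q-1)$ in (c) cannot be replaced by a smaller quantity depending only on $n$ and $q$.*

*Proof.* 1. Let $f$ be the parity of $n\ge2$ bits and let $q=2$. The printed ordering starts with an odd distance, where $\mathrm{NS}'_w(f)=1$, and so gives $\epsilon=0$. But two points at distance 2 always clash.

2. By (2), each bit of $h(x)$ is distributed as $f(u)$ for uniform $u$.

3. For any $\tau$,

$$(q-1)\epsilon=\sum_{w=1}^n\binom nw\bigl(1-\mathrm{NS}'_w(f)\bigr)=\sum_{z\ne0}\Pr_u[f(u)=f(u\oplus z)]=\frac q2-1,$$

because each $u$ shares its value with exactly $q/2-1$ other points. Every $g\in\mathcal H_f$ splits the cube in half, so

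$$J(0,1)=\frac{q^2}4=\frac{q+q(q-1)\epsilon}2.$$

4. Let $f(x)=x_1$. Then $\mathrm{NS}'_w(f)=w/n$, so $\epsilon\le(1-1/n)^m$. Write $\bar x$ for the bitwise complement of $x$, and let $Q$ consist of $q/2$ complementary pairs. Since $h(\bar x)=\overline{h(x)}$, the $q$ ordered pairs $(x,\bar x)$ give $J(y,\bar y)\ge q/2^m$. If the family is $(\epsilon+\eta,q)$-AU, it follows that $\eta\ge\frac1{q-1}-(1-1/n)^m$. Let $m\to\infty$. $\square$

## 4 Concentration and Model Counting

Achim et al. (2016, Proposition 1) use average universality to obtain concentration of the number of solutions in a cell. This step needs only the diagonal bound, so the additive term in (c) does not enter it.

**Proposition 3.** *Let $f$ be a balanced, possibly random, template. Let $|Q|=q$, $\mu=q/2^m$ and $\delta>1$. If*

$$\epsilon\le\frac{\mu/(\delta-1)+\mu-1}{q-1},$$

*then $\Pr[X_y=0]\le1/\delta$ and $\Pr[X_y\ge2\mu]\le1/\delta$ for every $y$.*

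*Proof.* By (1) and Theorem 1(b), $X_y$ has mean $\mu$ and variance

$$\sigma^2\le\mu\bigl(1+(q-1)\epsilon-\mu\bigr)\le\mu^2/(\delta-1).$$

Cantelli's inequality states that, for $t>0$, each of $\Pr[X_y\ge\mu+t]$ and $\Pr[X_y\le\mu-t]$ is at most $\sigma^2/(\sigma^2+t^2)$. Take $t=\mu$. $\square$

## 5 Conclusion

The bound for templated hash families rests on two observations: (i) the substitution $u=\pi x\oplus b$ turns a clash probability into a noise sensitivity, and (ii) the parameter $\epsilon$ is the mean of the $q-1$ largest clash probabilities at a point. They prove the theorem of Achim et al. (2016), with three necessary corrections, for fixed and variable-length templates alike. The resulting concentration guarantee for model counting holds with no loss in its parameters.
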